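# MINIMAL POINTS AS RECESSION CORES AND GLOBAL METRIC SUBREGULARITY IN NONREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that, in a reflexive Banach space, the minimal points of a closed convex set ordered by its own recession cone form a recession core whenever this cone has a bounded base. They gave a counterexample in $\ell^1$. We ask whether the obstruction is nonreflexivity or the presence of $\ell^1$, and we show that the answer depends on the symmetry of the cone. Consider cones with nonempty interior and a bounded base. The conclusion holds for all of them exactly when the space is reflexive, but it holds for all those with a centrally symmetric base exactly when the space contains no copy of $\ell^1$. More generally, given a finite group of automorphisms with nonzero fixed subspace, it holds for all invariant ones exactly when the space contains no copy of $\ell^1$ and the fixed subspace is reflexive. The same conditions decide whether global metric subregularity of convex generalized equations, whose solution sets have such recession cones, can be verified at the minimal solutions alone.

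**Key words.** *recession core, minimal point, domination property, metric subregularity, constraint qualification, reflexivity, octahedral norm*

**AMS subject classifications.** *90C29, 90C31, 46B10, 46B20*

## 1. Introduction

Given real Banach spaces $X$ and $Y$, a multifunction $F:X\to 2^Y$ with closed convex graph, a closed convex set $A\subset X$ and a point $b\in Y$, let $S$ be the solution set of the convex generalized equation

$$b\in F(x),\qquad x\in A. \tag{GEC}$$

One calls (GEC) globally metrically subregular with the constant $\tau$ if

$$d(x,S)\le \tau\,\big(d(b,F(x))+d(x,A)\big)\quad\text{for all }x\in X. \tag{1.1}$$

Zheng and Ng [18] characterized (1.1) by the strong basic constraint qualification (strong BCQ). They showed that it need only be checked on a *recession core* of $S$, that is, on a set $C\subset S$ with $S=\operatorname{co}(C)+S^\infty$, where $S^\infty$ is the recession cone.

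A closed convex set $K$ has a canonical candidate for a recession core, namely its set of minimal points for the order induced by $K^\infty$. By [18, Proposition 5.1], if $X$ is reflexive and $K^\infty$ has a bounded base, then

$$K=\operatorname{Min}(K,K^\infty)+K^\infty. \tag{1.2}$$

It is also observed in [18] that $\{(t_n)\in\ell^1: t_n\ge -n\ \forall n\}$ has no minimal point. This leaves a natural question: *does (1.2) fail here because the space is nonreflexive, or because it contains $\ell^1$?*

In vector optimization, (1.2) is called the domination property [11]. The usual existence theorems for minimal points impose compactness, completeness or lower boundedness conditions on the set or on its sections (see [3, 13, 15], and [6] for recent work). Here nothing is known about $K$ except its recession cone. The functionals bounded below on $K$ are weak\* dense in the dual cone of $K^\infty$, but without reflexivity they need not be norm dense (cf. [1]). So the lower bound needed in the Bishop–Phelps argument may be missing.

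In Section 3 we show that symmetry of the cone supplies this bound. Let $K^\infty$ be solid (have nonempty interior) and have a bounded base. If $X$ contains no copy of $\ell^1$ and $K^\infty$ is invariant under a compact metrizable group with reflexive fixed subspace, then (1.2) holds. No symmetry of $K$ itself is required. This covers, for example, the cones $\{(z,t):\|z\|\le t\}$ over $c_0$, over the compact operators on $\ell^2$ and over the James tree space, for every equivalent norm. We also show that, in every Banach space, (1.2) holds for a dense open family of solid cones with a bounded base.

Section 4 constructs convex sets without minimal points. Cones spanned by basic sequences are a classical means of detecting nonreflexivity [4, 14, 17], and they easily carry the example of [18] to every nonreflexive space. Such cones are neither solid nor symmetric, however. For symmetric cones the relevant background is Godefroy's characterization of spaces containing $\ell^1$ by octahedral norms [8] and its sequential form [12]. An octahedral norm does not by itself destroy (1.2) (Remark 3.2), so we need a more precise renorming, which we make invariant under a given finite group.

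Section 5 combines the two directions. The main result, Theorem 5.1, gives an exact answer for every finite symmetry group with nonzero fixed subspace. For central symmetry we obtain the following classification (Corollary 5.1).

| Assumptions on the pointed cone $K^\infty$ | (1.2) always holds if and only if $X$ |
|---|---|
| solid, symmetric, both or neither | is finite dimensional |
| bounded base, and at most one of solid and symmetric | is reflexive |
| bounded base, solid and symmetric | contains no copy of $\ell^1$ |

In the last line, symmetry up to a factor $1+\varepsilon$ already leads back to reflexivity. The same classification governs the verification of (1.1) at minimal solutions.

## 2. Preliminaries

We write $B_X$ for the closed unit ball of $X$. All cones denoted by $P$ or $P_n$ are closed and convex, and $P$ is always nonzero and pointed. Let

$$P^+:=\{x^*\in X^*:\langle x^*,p\rangle\ge0\ \ \forall p\in P\}.$$

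A functional $x^*$ is *uniformly positive* if $\langle x^*,p\rangle\ge c\|p\|$ on $P$ for some $c>0$. The cone $P$ *has a bounded base* if such a functional exists.

We call $P$ *symmetric* if there is $e^*\in X^*$, positive on $P\setminus\{0\}$, such that the base $\{p\in P:\langle e^*,p\rangle=1\}$ has a center of symmetry $e$. Then $P$ is invariant under the reflection $x\mapsto 2\langle e^*,x\rangle e-x$, whose fixed subspace is $\mathbb Re$. For a group $G$ of bounded linear automorphisms of $X$, we denote the subspace of common fixed points by $X^G$.

Let $\mathcal K(P)$ be the family of nonempty closed convex sets $K\subset X$ with $K^\infty=P$. For $M\subset X$, let

$$\operatorname{Min}(M,P):=\{x\in M: M\cap(x-P)=\{x\}\}.$$

As in [18], (GEC) has the *strong BCQ* at $a\in S$ with the constant $\tau$ if

$$N(S,a)\cap B_{X^*}\subset\tau\big(D^*F(a,b)(B_{Y^*})+N(A,a)\cap B_{X^*}\big).$$

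Here $N$ denotes the normal cone, and $x^*\in D^*F(a,b)(y^*)$ means that $(x^*,-y^*)$ is normal to the graph of $F$ at $(a,b)$.

LEMMA 2.1 ([18, Theorem 5.1]). *Let $C$ be a recession core of $S$. Then (1.1) holds if and only if (GEC) has the strong BCQ with the constant $\tau$ at every point of $C$.*

We study four properties of a cone $P$.

(M1) $K=\operatorname{Min}(K,P)+P$ for every $K\in\mathcal K(P)$.

(M2) $\operatorname{Min}(K,P)$ is a recession core of $K$ for every $K\in\mathcal K(P)$.

(M3) $\operatorname{Min}(K,P)\neq\emptyset$ for every $K\in\mathcal K(P)$.

(M4) Every (GEC) with $S\in\mathcal K(P)$ and $\operatorname{Min}(S,P)\ne\emptyset$ that has the strong BCQ on $\operatorname{Min}(S,P)$ with a common constant is globally metrically subregular.

Clearly (M1)$\Rightarrow$(M2)$\Rightarrow$(M3), and Lemma 2.1 gives (M2)$\Rightarrow$(M4). We shall also use two classical results.

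LEMMA 2.2 (Rosenthal [16]). (a) *Every bounded sequence in a Banach space has a subsequence that is weakly Cauchy or equivalent to the unit vector basis of $\ell^1$.*

(b) *Every sequence $(A_k,A_k')$ of pairs of disjoint subsets of a set has a convergent or an independent subsequence. Convergent means that no point lies both in infinitely many $A_k$ and in infinitely many $A_k'$. Independent means that $\bigcap_{k\in I}A_k\cap\bigcap_{k\in I'}A'_k\ne\emptyset$ for all disjoint finite sets $I,I'$.*

LEMMA 2.3 (Kadec and Pełczyński, see [2, Theorem 1.5.6]). *A bounded subset of a Banach space that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.*

## 3. Vanishing sequences, symmetry and minimal points

Throughout this section $P$ has a bounded base, and we fix $x_0^*$ with $\langle x_0^*,p\rangle\ge\|p\|$ on $P$. We call a sequence $(p_n)$ of unit vectors in $P$ *vanishing* if the convex cone

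$$E:=\Big\{x^*\in P^+:\sum_n\langle x^*,p_n\rangle<\infty\Big\} \tag{3.1}$$

is weak\* dense in $P^+$. Subsequences of vanishing sequences are vanishing.

A vanishing sequence has no weak cluster point. Indeed, such a point would be annihilated by $E$, and hence by $x_0^*$, whereas $\langle x_0^*,p_n\rangle\ge1$. In particular, there are no vanishing sequences when $X$ is reflexive.

THEOREM 3.1. *For a cone $P$ with a bounded base, the following statements are equivalent, and they imply* (M1).

(i) *$P$ has no vanishing sequence.*

(ii) *For every $K\in\mathcal K(P)$, some uniformly positive functional is bounded below on $K$.*

(iii) *For every $K\in\mathcal K(P)$ and every closed set $M\subset K$, one has $M\subset\operatorname{Min}(M,P)+P$.*

(iv) *For every $K\in\mathcal K(P)$ and every nonempty closed convex set $M\subset K$, one has $\operatorname{Min}(M,P)\neq\emptyset$.*

*Proof.* (i)$\Rightarrow$(ii). We may assume that $0\in K$. Let $E_K$ be the convex cone of functionals bounded below on $K$. Since $K$ is an intersection of closed half-spaces,

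$$P=K^\infty=\{x:\langle x^*,x\rangle\ge0\ \ \forall x^*\in E_K\}.$$

By the bipolar theorem, $E_K$ is a weak\* dense subset of $P^+$.

Let $\Theta:=\{p\in P:\langle x_0^*,p\rangle=1\}$. Suppose that for each $n$ there is $\theta_n\in\Theta$ with $-2^n\theta_n\in K+B_X$. Then

$$0\le\langle x^*,\theta_n\rangle\le2^{-n}\big(\|x^*\|-\inf_Kx^*\big)\quad\forall x^*\in E_K.$$

Since $\|\theta_n\|\ge1/\|x_0^*\|$, the sequence $(\theta_n/\|\theta_n\|)$ is vanishing, contrary to (i).

Hence $K+B_X$ is disjoint from $-r\Theta$ for some $r>0$. By separation, there is $x^*\ne0$ such that

$$\langle x^*,x\rangle-\|x^*\|\ge-r\langle x^*,\theta\rangle\quad\forall x\in K,\ \theta\in\Theta.$$

Thus $x^*$ is bounded below on $K$. Taking $x=0$ shows that it is uniformly positive.

(ii)$\Rightarrow$(iii). This is the Bishop–Phelps argument (cf. [15]). Let $x^*$ be bounded below on $K$ and satisfy $\langle x^*,p\rangle\ge\|p\|$ on $P$. Starting from any $x_0\in M$, put $M_n:=M\cap(x_n-P)$ and choose $x_{n+1}\in M_n$ with $\langle x^*,x_{n+1}\rangle<\inf_{M_n}x^*+2^{-n}$. The closed sets $M_n$ decrease, and $M_{n+1}\subset x_{n+1}+2^{-n}B_X$. Their intersection is therefore a single point, which is minimal in $M$ and lies in $x_0-P$.

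Statement (iii) clearly implies (iv) and (M1).

(iv)$\Rightarrow$(i). Let $(p_n)$ be vanishing. It has no weak cluster point, so by Lemma 2.3 we may assume that it is basic. Let $M$ consist of all convergent sums $-\sum_na_np_n$ with $0\le a_n\le1$. This set is closed and convex. It has no minimal point, because $a_n\to0$ and so some coefficient can always be increased.

Put $K:=\operatorname{cl}(M+P)$. Then $P\subset K^\infty$. Every functional in the cone $E$ of (3.1) is bounded below on $K$, and so $K^\infty\subset P$. This contradicts (iv). $\square$

We now prove our main existence result. Its Baire category step is in the spirit of the study of norming subspaces in [9]. The last step, which is needed only for infinite groups, adapts an idea of [7]: a boundary of positive measure produces independence among translates.

THEOREM 3.2. *Suppose that $X$ contains no copy of $\ell^1$. Let $G$ be a group of automorphisms of $X$ that is compact and metrizable in the strong operator topology, and suppose that $X^G$ is reflexive. If $P$ is solid, $G$-invariant and has a bounded base, then $P$ has no vanishing sequence. In particular, $P$ has* (M1)–(M4).

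*Proof.* The group $G$ is norm bounded, so it is a compact topological group, and we may assume that it consists of isometries. Let $\mu$ be its Haar probability measure, and let $\Pi x:=\int_G\gamma x\,d\mu(\gamma)$ be the associated projection onto $X^G$. Averaging an interior point of $P$ gives $e\in X^G\cap\operatorname{int}(P)$. The set

$$Q:=\{x^*\in P^+:\langle x^*,e\rangle=1\}$$

is weak\* compact, and the adjoint $\gamma^*$ of each $\gamma\in G$ is a homeomorphism of $Q$.

Suppose that $(p_n)$ is vanishing. By Lemma 2.2(a), we may assume that it is weakly Cauchy. Since $X^G$ is reflexive, $(\Pi p_n)$ has a weak limit $\bar x$. We have $\langle x_0^*,\bar x\rangle\ge1$, because $\langle x_0^*,\gamma p_n\rangle\ge1$ for all $\gamma$ and $n$.

For $x^*\in Q$ the sequence $\langle x^*,p_n\rangle$ is nonnegative and convergent. Therefore

$$Q_0:=\{x^*\in Q:\langle x^*,p_n\rangle\to0\}=\bigcap_m\bigcup_{n\ge m}\{x^*\in Q:\langle x^*,p_n\rangle<1/m\}$$

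is a $G_\delta$ subset of $Q$. It contains $E\cap Q$, so it is dense.

Let $\Gamma$ be a countable dense subset of $G$. The relatively open set $\{x^*\in Q:\langle x^*,\bar x\rangle>0\}$ is nonempty. By the Baire theorem it contains a point $x^*$ such that $\gamma^*x^*\in Q_0$ for all $\gamma\in\Gamma$. Define a bounded Borel function on $G$ by

$$\omega(\gamma):=\lim_n\langle x^*,\gamma p_n\rangle.$$

By the choice of $x^*$ and dominated convergence,

$$\omega=0\ \text{ on }\Gamma\qquad\text{and}\qquad\int_G\omega\,d\mu=\langle x^*,\bar x\rangle>0. \tag{3.2}$$

If $G$ is finite, this is already a contradiction.

In general, choose $c>0$ such that $\Lambda:=\{\omega>2c\}$ has positive measure. We construct unit vectors $x_1,x_2,\dots$ and, for every $k\ge0$, elements $\alpha_s\in G$ indexed by $s\in\{0,1\}^k$, such that for $j\le k$

$$\langle x^*,\alpha_sx_j\rangle>2c\ \text{ if }s_j=1,\qquad\langle x^*,\alpha_sx_j\rangle<c\ \text{ if }s_j=0, \tag{3.3}$$

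and

$$\mu\Big(\bigcap_{s\in\{0,1\}^k}\alpha_s^{-1}\Lambda\Big)>0. \tag{3.4}$$

For $k=0$ take the identity. Given stage $k$, choose $\beta$ in the intersection in (3.4) and put $\alpha_{s1}:=\alpha_s$. Choose $\alpha_{s0}$ in the dense set $\Gamma\beta^{-1}$ and close to $\alpha_s$. If it is close enough, the $k$ strict inequalities (3.3) remain true for $\alpha_{s0}$. Moreover, (3.4) then holds at stage $k+1$, because translation is continuous in $L^1(\mu)$. We have $\omega(\alpha_{s1}\beta)>2c$ and $\omega(\alpha_{s0}\beta)=0$ for all $s$. So $x_{k+1}:=\beta p_n$, with $n$ large, completes stage $k+1$.

By (3.3) and the compactness of $G$, for each $s\in\{0,1\}^{\mathbb N}$ there is $\alpha\in G$ such that $\langle x^*,\alpha x_j\rangle\ge2c$ when $s_j=1$ and $\langle x^*,\alpha x_j\rangle\le c$ when $s_j=0$. Thus $(x_j)$ has no weakly Cauchy subsequence. This contradicts Lemma 2.2(a). $\square$

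*Remark 3.1.* For a symmetric cone, take the group generated by its reflection. For an example with an infinite group, let $X$ be a little Hölder space on the circle, which is isomorphic to $c_0$, and let $G$ be the rotation group. Then $X^G$ consists of the constants. Theorem 3.2 applies to the cone $\{x:\|x\|\le\lambda\int x\}$ for any equivalent rotation invariant norm and any $\lambda>\|1\|$, the integral being normalized.

Next we consider solid cones without symmetry. For a Banach space $Z\neq\{0\}$, let $\mathcal G(Z)$ be the set of sublinear functions $g$ such that $c\|\cdot\|\le g\le c'\|\cdot\|$ for some $c,c'>0$. We give it the topology of uniform convergence on $B_Z$, and we put

$$P_g:=\{(z,t)\in Z\times\mathbb R:g(z)\le t\}.$$

In dimension at least two, every solid cone with a bounded base has this form up to isomorphism. To see this, take $Z=\ker x_0^*$ and the Minkowski functional of the base about one of its relative interior points.

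We call $g$ *octahedral* if for all $z_1,\dots,z_m\in Z$ and $\varepsilon>0$ there is $h\in Z$ with

$$g(h)\le1\quad\text{and}\quad g(z_i+h)\ge g(z_i)+1-\varepsilon,\quad i=1,\dots,m.$$

For norms, this is the usual notion [8, 10].

THEOREM 3.3. (a) *If $g\in\mathcal G(Z)$ is not octahedral, then $P_g$ has no vanishing sequence, and so it has* (M1)–(M4).

(b) *If $Z$ is separable and $g\in\mathcal G(Z)$ is octahedral, then $P_g$ has a vanishing sequence.*

(c) *The nonoctahedral functions form a dense open subset of $\mathcal G(Z)$.*

*Proof.* The cone $P_g^+$ consists of the nonnegative multiples of the functionals $(z,t)\mapsto t-\langle z^*,z\rangle$, where $z^*$ ranges over the weak\* compact set $\partial g(0)$. On the unit sphere of $P_g$, the coordinate $t$ is bounded above and bounded away from $0$. Hence $P_g$ has a vanishing sequence if and only if there are $h_n$ with $g(h_n)\le1$ such that the convex set

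$$D:=\Big\{z^*\in\partial g(0):\sum_n(1-\langle z^*,h_n\rangle)<\infty\Big\}$$

is weak\* dense in $\partial g(0)$. This density means that $g$ is the support function of $D$.

(a) Given such $h_n$, we have $\liminf_ng(z+h_n)\ge\langle z^*,z\rangle+1$ for all $z^*\in D$. Thus $\liminf_ng(z+h_n)\ge g(z)+1$ for every $z$, and $g$ is octahedral.

(b) Let $(z_i)$ be dense in $Z$. Choose $h_n$ inductively so that $g(h_n)\le1$ and $g(w+h_n)\ge g(w)+1-2^{-n}$ for each of the vectors $w=z_i+\sum_{k=i}^{n-1}h_k$, $i\le n$. Then

$$g\Big(z_i+\sum_{k=i}^nh_k\Big)\ge g(z_i)+(n-i+1)-2^{1-i}.$$

So some $z^*\in\partial g(0)$ satisfies

$$\big(g(z_i)-\langle z^*,z_i\rangle\big)+\sum_{k=i}^n\big(1-\langle z^*,h_k\rangle\big)\le2^{1-i}.$$

All terms on the left are nonnegative. By compactness, a single $z_i^*\in\partial g(0)$ satisfies this inequality for all $n\ge i$. Then $z_i^*\in D$ and $\langle z_i^*,z_i\rangle\ge g(z_i)-2^{1-i}$. Hence $g$ is the support function of $D$.

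(c) Let $g\in\mathcal G(Z)$ be a limit of octahedral functions, and fix $z_1,\dots,z_m$. For $\eta\in(0,1/2)$, take an octahedral $g'$ with $(1-\eta)g\le g'\le(1+\eta)g$, and take $h'$ as in the definition for $g'$ with $\varepsilon=\eta$. Then $h:=(1-\eta)h'$ satisfies $g(h)\le1$ and $g(z_i+h)\ge g(z_i)+1-O(\eta)$. So the octahedral functions form a closed set.

For density, fix $g\in\mathcal G(Z)$, $\eta>0$ and $z^*\ne0$. Let $\alpha,\beta>0$ be maximal with $\alpha z^*\le g$ and $-\beta z^*\le g$. Put

$$l_1:=(1+\eta)\alpha z^*,\qquad l_2:=-(1+\eta)\beta z^*,\qquad g':=\max\{g,l_1,l_2\}.$$

Then $g\le g'\le(1+\eta)g$. By maximality there are $z_1,z_2$ with $l_i(z_i)>g(z_i)$, so $g'=l_i$ near $z_i$. After multiplying $z_i$ by a large number, we have $g'(z_i+h)-g'(z_i)=l_i(h)$ whenever $g'(h)\le1$. One of $l_1(h)$ and $l_2(h)$ is nonpositive. Hence $g'$ is not octahedral. $\square$

*Remark 3.2.* The conditions of Theorem 3.1 are strictly stronger than (M1). Let $g\in\mathcal G(Z)$ be a strictly convex norm and let $K\in\mathcal K(P_g)$. Every point of $K$ lies above a boundary point $x$, at which some nonzero $x^*\in P_g^+$ attains its minimum over $K$. By strict convexity, $P_g\cap\ker x^*$ is at most a ray. So $K\cap(x-P_g)$ is a compact segment, and its lower end is minimal. Thus $P_g$ has (M1), even for the octahedral norm $g=\|\cdot\|_1+\|\cdot\|_2$ on $\ell^1$.

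## 4. Convex sets without minimal points

We no longer assume that $P$ has a bounded base. We call $P$ *deficient* if there are cones $P_1\supset P_2\supset\cdots$ such that

$$P=\bigcap_nP_n\qquad\text{and}\qquad P\cap(-P_n)\neq\{0\}\quad\text{for all }n. \tag{4.1}$$

This property is unaffected by equivalent renorming.

LEMMA 4.1. *Suppose that (4.1) holds, and let $K:=\{x\in X:d(x,P_n)\le n\ \ \forall n\}$. Then $K\in\mathcal K(P)$ and $B_X\subset K$. For every $x\in K$ there is a nonzero $p\in P\cap(-P_1)$ with $x-p\in K$. In particular, $\operatorname{Min}(K,P)=\emptyset$.*

*Proof.* The functions $d(\cdot,P_n)$ are sublinear and bounded by the norm. So $K$ is closed and convex, contains $B_X$, and has recession cone $\bigcap_nP_n=P$.

Given $x\in K$, take an integer $m\ge\|x\|+1$ and a unit vector $p\in P\cap(-P_m)$. For $n\le m$ we have $-p\in P_n$, so $d(x-p,P_n)\le d(x,P_n)\le n$. For $n>m$ we have $d(x-p,P_n)\le\|x\|+1\le n$. $\square$

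All our deficient cones come from the next lemma. We keep the notation $P_g$ for functions $g$ that may take the value $+\infty$.

LEMMA 4.2. *Let $\emptyset\neq D\subset Z^*$ and $(h_k)\subset Z$. Suppose that every $z^*\in D$ satisfies*

$$\langle z^*,h_k\rangle\le1\ \text{ for all }k,\qquad\langle z^*,h_k\rangle=1\ \text{ for all but finitely many }k. \tag{4.2}$$

*If the support function $g$ of $D$ is positive on $Z\setminus\{0\}$, then $P_g$ is pointed and deficient.*

*Proof.* Pointedness is clear. Let $D_n:=\{z^*\in D:\langle z^*,h_k\rangle=1\ \forall k\ge n\}$ and

$$P_n:=\{(z,t):\langle z^*,z\rangle\le t\ \ \forall z^*\in D_n\}.$$

The sets $D_n$ increase to $D$, so the cones $P_n$ decrease to $P_g$. Moreover, $(h_n,1)\in P_g\cap(-P_n)$. $\square$

PROPOSITION 4.1. *If $Z$ is infinite dimensional, then $Z\times\mathbb R$ contains a solid symmetric deficient cone.*

*Proof.* Take a basic sequence $(h_k)$ with closed span $W$, and extend its coefficient functionals to $h_k^*\in Z^*$. After rescaling, $\sum_k\|h_k^*\|\le1$. Let $D$ consist of the functionals $\sum_k\epsilon_kh_k^*+w^*$, where $w^*\in W^\perp\cap B_{Z^*}$ and the signs $\epsilon_k$ are eventually $1$. Then (4.2) holds. The support function of $D$ is the continuous norm $\sum_k|\langle h_k^*,z\rangle|+d(z,W)$, and Lemma 4.2 applies. $\square$

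PROPOSITION 4.2. *Let $Z$ be nonreflexive.*

(a) *For every $\varepsilon>0$ there is $g\in\mathcal G(Z)$, of the form in Lemma 4.2, such that $g(-z)\le(1+\varepsilon)g(z)$ for all $z$.*

(b) *$Z\times\mathbb R$ contains a symmetric deficient cone with a bounded base.*

*Proof.* Take $z_0^*\in Z^*$ with $\|z_0^*\|=2$. The set $\{z\in B_Z:\langle z_0^*,z\rangle=1\}$ contains a translate of a ball of the nonreflexive space $\ker z_0^*$. By Lemma 2.3, it contains a basic sequence $(h_k)$ (cf. [14, 17]). Let $\kappa$ be the basis constant and $W_n$ the closed span of $\{h_k:k\ge n\}$.

Compose $z_0^*$ with the basis projection of $W_1$ onto $W_j$, and extend the result to $Z$ without increasing its norm. These extensions form a bounded sequence, and each of its weak\* cluster points vanishes on $W_1$. Subtracting one such cluster point, we obtain a sequence $(u_j^*)$ that has $0$ as a weak\* cluster point and satisfies

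$$\|u_j^*\|\le c:=4(1+\kappa),\qquad\langle u_j^*,h_k\rangle=\begin{cases}0,&k<j,\\1,&k\ge j.\end{cases}$$

For $R\in[1+2c,+\infty]$, let $D$ be the set of $z^*\in Z^*$ such that $\|z^*\|\le R$, $|\langle z^*,h_k\rangle|\le1$ for all $k$, and $\langle z^*,h_k\rangle=1$ for all large $k$. Then (4.2) holds. Let $g$ be the support function of $D$. We claim that

$$\|z^*\|\le R-2c,\quad\sup_k|\langle z^*,h_k\rangle|\le1,\quad\langle z^*,h_k\rangle\text{ eventually constant}\ \Longrightarrow\ z^*\le g. \tag{4.3}$$

Indeed, if the eventual value is $\alpha$, then $z^*+(1-\alpha)u_j^*\in D$ for all large $j$. These functionals cluster at $z^*$ in the weak\* topology.

Applying (4.3) to $-(1-2c/R)z^*$ with $z^*\in D$ gives

$$(1-2c/R)\,g(-z)\le g(z)\quad\forall z\in Z. \tag{4.4}$$

Applying it to the elements of $W_n^\perp\cap B_{Z^*}$ gives $g(z)\ge d(z,W_n)$ for all $n$.

Suppose that $g(z)<\delta$. Choose $n$ and $w\in\operatorname{span}\{h_k:k<n\}$ with $\|z-w\|<\delta$, and then choose $w'\in W_n$ with $\|z-w'\|<\delta$. We have $\|w\|\le\kappa\|w-w'\|<2\kappa\delta$, so $\|z\|<(2\kappa+1)\delta$. Therefore $g\ge\|\cdot\|/(2\kappa+1)$.

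For finite $R$ we also have $g\le R\|\cdot\|$, and (a) follows from (4.4) by taking $R$ large. For $R=+\infty$, (4.4) shows that $g$ is even, and Lemma 4.2 gives (b). $\square$

To obtain solidity, a bounded base and exact symmetry together, we need a copy of $\ell^1$ that respects the group. The next proof follows Dor's treatment of complex scalars [5].

LEMMA 4.3. *Let $G$ be a finite group of linear isometries of a Banach space $Z$ that contains a copy of $\ell^1$. Then there are a nonzero finite dimensional Euclidean space $V$ with an orthogonal action of $G$ and an isomorphic embedding $J:\ell^1(V)\to Z$ that commutes with $G$, where $G$ acts on $\ell^1(V)$ coordinatewise.*

*Proof.* Let $(z_k)$ be equivalent to the unit vector basis of $\ell^1$. On the left regular representation $\mathbb R^G$, with basis $(\delta_\gamma)$, define $J_k\delta_\gamma:=\gamma z_k$. The maps $J_k$ are uniformly bounded and commute with $G$.

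Decompose $\mathbb R^G$ into irreducible subspaces, and decompose $\delta_{\rm id}$ accordingly. The sequence $(J_k\delta_{\rm id})$ has no weakly Cauchy subsequence. So by Lemma 2.2(a), after passing to a subsequence, there are an irreducible subspace $V$, a unit vector $v\in V$ and $r>0$ such that

$$\Big\|\sum_kt_kJ_kv\Big\|\ge r\sum_k|t_k|\quad\text{for all finitely supported }(t_k). \tag{4.5}$$

Restrict each $J_k$ to $V$, and identify $V^*$ with $V$. By irreducibility and compactness there is $\rho\in(0,1]$ such that

$$\frac1{|G|}\sum_{\gamma\in G}|\langle u,\gamma w\rangle|\ge\rho\,|u|\,|w|\quad\forall u,w\in V. \tag{4.6}$$

Let $\varepsilon:=\rho r/4$, and take a finite $\varepsilon$-net of the bounded set $\bigcup_kJ_k^*(B_{Z^*})$. For a point $a$ of the net, put

$$A_k(a):=\{z^*\in B_{Z^*}:|J_k^*z^*-a|\le\varepsilon\}.$$

We claim that for some points $a,a'$ of the net with $|a-a'|\ge r$, the disjoint pairs $(A_k(a),A_k(a'))$ have an independent subsequence. Otherwise, Lemma 2.2(b) yields one subsequence along which all these sequences of pairs are convergent. By (4.5), some $z^*\in B_{Z^*}$ takes the values $r$ and $-r$ alternately on the vectors $J_kv$ of this subsequence. Then there are $a$ and $a'$ such that $z^*\in A_k(a)$ for infinitely many indices of the first kind and $z^*\in A_k(a')$ for infinitely many of the second. Since $|a-a'|\ge2r-2\varepsilon\ge r$, this is a contradiction.

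Pass to the independent subsequence and put $u:=a-a'$. Let $(w_k)\subset V$ be finitely supported. By (4.6), some $\gamma\in G$ satisfies $\sum_k|\langle u,\gamma w_k\rangle|\ge\rho r\sum_k|w_k|$. By independence, there are $z_1^*,z_2^*\in B_{Z^*}$ such that, for each $k$ in the support, $J_k^*(z_1^*-z_2^*)$ is within $2\varepsilon$ of $u$ if $\langle u,\gamma w_k\rangle\ge0$, and within $2\varepsilon$ of $-u$ otherwise. Hence

$$2\Big\|\sum_kJ_kw_k\Big\|=2\Big\|\sum_kJ_k\gamma w_k\Big\|\ge(\rho r-2\varepsilon)\sum_k|w_k|=\frac{\rho r}2\sum_k|w_k|.$$

So $J(w_k):=\sum_kJ_kw_k$ is the required embedding. $\square$

PROPOSITION 4.3. *Let $G$ be a finite group of linear isometries of $Z$. Suppose that $Z^G$ is nonreflexive or that $Z$ contains a copy of $\ell^1$. Then there is a $G$-invariant $g\in\mathcal G(Z)$ such that $P_g$ is deficient.*

*Proof.* First let $Z^G$ be nonreflexive. Take $g_0\in\mathcal G(Z^G)$ from Proposition 4.2(a), with its set $D_0$ and its sequence $(h_k)$. Let $\Pi$ be the averaging projection onto $Z^G$. The set

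$$D:=\{z^*\circ\Pi+w^*\circ(I-\Pi):z^*\in D_0,\ w^*\in B_{Z^*}\}$$

satisfies (4.2). Its support function $g_0(\Pi z)+\|z-\Pi z\|$ is $G$-invariant and belongs to $\mathcal G(Z)$, so Lemma 4.2 applies.

Now let $Z$ contain a copy of $\ell^1$. Take $J$ from Lemma 4.3 with $\|J\|=1$, and let $W$ be its range. The dual unit ball of $\ell^1(V)$, with the weak\* topology, is the product $\Omega:=(B_V)^{\mathbb N}$. Fix a unit vector $v\in V$. The set $\Omega_0$ of sequences in $\Omega$ that are eventually equal to $v$ is dense in $\Omega$.

Consider the weak\* compact sets $M\subset Z^*$ with $J^*(M)=\Omega$. Such sets exist by the Hahn–Banach theorem. By compactness and Zorn's lemma, there is one, $M$, that is minimal for inclusion. Since $J$ commutes with $G$, every $\gamma^*(M)$ is also such a minimal set.

The weak\* closure of $\gamma^*(M)\cap(J^*)^{-1}(\Omega_0)$ is mapped by $J^*$ onto a compact set containing $\Omega_0$, and hence onto $\Omega$. By minimality, this closure is $\gamma^*(M)$. Consequently,

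$$M_0:=\Big(\bigcup_{\gamma\in G}\gamma^*(M)\Big)\cap(J^*)^{-1}(\Omega_0)$$

has the same support function $\sigma$ as $\bigcup_\gamma\gamma^*(M)$. This function is $G$-invariant and Lipschitz with some constant $L$. It satisfies $\sigma(Jy)=\|y\|\ge\|Jy\|$ for all $y\in\ell^1(V)$.

Put $D:=M_0+(L+1)(W^\perp\cap B_{Z^*})$. Let $h_k$ be the image under $J$ of the sequence with $v$ in place $k$ and zeros elsewhere. Then (4.2) holds, and the support function of $D$ is

$$g=\sigma+(L+1)\,d(\cdot,W),$$

which is $G$-invariant and Lipschitz. For $z\in Z$ and $w\in W$,

$$\sigma(z)\ge\|w\|-L\|z-w\|\ge\|z\|-(L+1)\|z-w\|.$$

Thus $g\ge\|\cdot\|$, and Lemma 4.2 applies again. $\square$

## 5. Recession cores and global metric subregularity

When $S$ has no minimal point, a test at its minimal points is vacuous. We first show that for a deficient cone the test also fails when minimal solutions exist.

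PROPOSITION 5.1. *Let $P$ be deficient. Then there is a continuous convex function $f:X\to[0,+\infty)$ whose zero set $S$ belongs to $\mathcal K(P)$ and has the following properties.*

(a) *$\operatorname{Min}(S,P)\neq\emptyset$, and $f=d(\cdot,S)$ near each point of $\operatorname{Min}(S,P)$.*

(b) *There is $y\in S$ such that $d(\cdot,S)\le\tau f$ fails on every neighborhood of $y$, for every $\tau>0$.*

*Consequently, $P$ has none of the properties* (M1)–(M4).

*Proof.* Take $P_n$ as in (4.1), which forces $\dim X\ge2$. Since $P$ is pointed, the increasing union $\bigcup_nP_n^+$ separates the points of $X$. After discarding finitely many $P_n$, we can therefore find linearly independent $u^*,v^*\in P_1^+$. After multiplying them by a large number, we can choose $y$ with

$$\|y\|<1,\qquad\langle u^*,y\rangle=-1,\qquad\langle v^*,y\rangle=1.$$

Let $K$ be the set in Lemma 4.1, and let $\psi:=\sum_n2^{-n-2}d(\cdot,P_n)$. The function $\psi$ is continuous and sublinear, vanishes exactly on $P$, and is at most $1/2$ on $K$. Define

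$$S':=\{x\in K:\langle u^*+v^*,x\rangle\ge0,\ \psi(x)\le\langle v^*,x\rangle\},\qquad S:=\{x\in S':\langle u^*,x\rangle\ge-1\},$$

$$f(x):=d(x,S')+\big(\max\{0,-1-\langle u^*,x\rangle\}\big)^2.$$

The zero set of $f$ is $S$. Since $P\subset S\subset K$, we have $S^\infty=P$.

If $p\in P$ and $-p\in S$, then $\psi(-p)\le-\langle v^*,p\rangle\le0$. So $-p\in P$, and $p=0$. Thus $0\in\operatorname{Min}(S,P)$.

Next let $x\in S$ satisfy $\langle u^*,x\rangle=-1$, so that $\langle v^*,x\rangle\ge1$. Lemma 4.1 gives a nonzero $p\in P\cap(-P_1)$ with $x-p\in K$. Both $u^*$ and $v^*$ vanish at $p$, and $\psi(x-p)\le1/2$. Hence $x-p\in S$, and $x$ is not minimal.

It follows that $\langle u^*,a\rangle>-1$ for every $a\in\operatorname{Min}(S,P)$. Near such a point the sets $S$ and $S'$ coincide, and this proves (a).

We have $y\in S$ and $(1+t)y\in S'$ for small $t>0$. For these $t$,

$$f((1+t)y)=t^2\qquad\text{and}\qquad d((1+t)y,S)\ge t/\|u^*\|.$$

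This proves (b).

Finally, consider (GEC) with $F(x)=[f(x),+\infty)$, $b=0$ and $A=X$. By (a),

$$D^*F(a,0)(1)=\partial f(a)=N(S,a)\cap B_{X^*}\quad\forall a\in\operatorname{Min}(S,P).$$

So the strong BCQ holds on $\operatorname{Min}(S,P)$ with the constant $1$, and (b) shows that (M4) fails. Lemma 4.1 shows that (M1)–(M3) fail. $\square$

THEOREM 5.1. *Let $G$ be a finite group of automorphisms of a Banach space $X$ with $X^G\neq\{0\}$. Let $\mathcal P_G$ be the family of $G$-invariant solid cones in $X$ with a bounded base. Then the following statements are equivalent.*

(i) *$X$ contains no copy of $\ell^1$, and $X^G$ is reflexive.*

(ii) *$K=\operatorname{Min}(K,K^\infty)+K^\infty$ for every nonempty closed convex $K$ with $K^\infty\in\mathcal P_G$.*

(iii) *$\operatorname{Min}(K,K^\infty)$ is a recession core of every such $K$.*

(iv) *Every such $K$ has a minimal point.*

(v) *Every cone in $\mathcal P_G$ has* (M4).

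*Proof.* By Theorem 3.2, (i) implies (ii)–(v).

Suppose that (i) fails. Take a nonzero $e\in X^G$ and, by averaging, a $G$-invariant functional $e^*$ with $\langle e^*,e\rangle=1$. Put $Z:=\ker e^*$. Then $X$ is identified with $Z\times\mathbb R$, and $G$ acts by $\gamma(z,t)=(\gamma z,t)$. Under the equivalent norm $\max_{\gamma}\|\gamma z\|$, the group acts on $Z$ by isometries.

Since $Z$ and $Z^G$ are hyperplanes of $X$ and $X^G$, either $Z$ contains a copy of $\ell^1$ or $Z^G$ is nonreflexive. Proposition 4.3 then provides a deficient cone in $\mathcal P_G$. By Proposition 5.1, each of (ii)–(v) fails. $\square$

For the trivial group, condition (i) is reflexivity. For the group generated by the reflection of a symmetric cone, it is the absence of $\ell^1$. Together with Propositions 4.1 and 4.2, this gives the classification announced in Section 1.

COROLLARY 5.1. *Fix one of* (M1)–(M4), *and fix a subset $\mathcal F$ of the three conditions "bounded base", "solid" and "symmetric". All nonzero pointed closed convex cones in $X$ that satisfy $\mathcal F$ have the fixed property if and only if*

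(a) *$X$ is finite dimensional, when $\mathcal F$ does not include "bounded base";*

(b) *$X$ is reflexive, when $\mathcal F$ includes "bounded base" but not all three conditions;*

(c) *$X$ contains no copy of $\ell^1$, when $\mathcal F$ consists of all three conditions.*

*Proof.* In finite dimensions every nonzero pointed closed convex cone has a bounded base. In a reflexive space, a cone with a bounded base has no vanishing sequence. So sufficiency follows from Theorem 3.1 in cases (a) and (b), and from Theorem 3.2 in case (c).

For necessity, write $X=Z\times\mathbb R$ and suppose that $X$ does not satisfy the stated condition. A deficient cone satisfying $\mathcal F$ is given by Proposition 4.1 in case (a), by Proposition 4.2 in case (b), and by Proposition 4.3 with $G=\{I,-I\}$ in case (c). Now apply Proposition 5.1. $\square$

By Proposition 4.2(a), the symmetry in case (c) must be exact. If $Z$ is nonreflexive and contains no copy of $\ell^1$, then $P_g$ has (M1)–(M4) for every equivalent norm $g$ on $Z$. Yet for each $\varepsilon>0$ there is $g\in\mathcal G(Z)$ with $g(-z)\le(1+\varepsilon)g(z)$ for which $P_g$ has none of them.

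The positive results extend to sets containing lines. Let $L:=S^\infty\cap(-S^\infty)$. As in [18], a point $a\in S$ is then called minimal if $x\in S$ and $a-x\in S^\infty$ imply $a-x\in L$.

COROLLARY 5.2. *Suppose that $X$ contains no copy of $\ell^1$, that $S\neq\emptyset$, and that the cone $S^\infty/L$ in $X/L$ is solid, symmetric and has a bounded base. Then the minimal points of $S$ form a recession core. Hence (GEC) is globally metrically subregular with the constant $\tau$ if and only if it has the strong BCQ with the constant $\tau$ at every minimal point of $S$.*

*Proof.* Bounded sequences in $X/L$ lift to bounded sequences in $X$. So by Lemma 2.2(a), $X/L$ contains no copy of $\ell^1$. Since $S=S+L$, the set $S/L$ is closed and convex with recession cone $S^\infty/L$. The minimal points of $S$ are exactly the preimages of those of $S/L$. Corollary 5.1(c) therefore gives (1.2) for $S$, and Lemma 2.1 finishes the proof. $\square$

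*Remark 5.1.* The necessity part of Theorem 5.1 is proved only for finite groups, although Theorem 3.2 allows compact metrizable ones. For an individual cone with a bounded base, Theorem 3.1 characterizes the domination property of all closed subsets of the sets in $\mathcal K(P)$. By Remark 3.2 this is stronger than (M1), and we do not characterize the individual cones that have (M1).
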